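# Stationary fixed-shift iterations for nonlinear eigenvalue problems: when an eigenvalue gap guarantees convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear pencil, inverse iteration with a fixed shift keeps one vector, solves one linear system per step, and converges at a rate determined by the eigenvalues alone. We determine which classes of nonlinear problems $T(\mu)=\sum_i f_i(\mu)A_i$ admit a stationary fixed-shift iteration with such a guarantee. The analytic functions $f_i$ are prescribed and include $1$ and $\mu$; the matrices are arbitrary and of any size. The coefficients of the iteration may be tuned to the problem but must be continuous at the solution, so subspace-accelerated methods are not covered. With bounded numbers of vectors and solves, a guarantee exists if and only if all the $f_i$ are algebraic. The least number of vectors is then the degree of the curve parametrized by the $f_i$. For one shift and a sufficiently wide gap, the least number of solves per step is $g+1$, where $g$ is the genus of the curve, except at Weierstrass points, where it is also determined exactly. One explicit iteration attains both minima.

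**Key words.** nonlinear eigenvalue problems, inverse iteration, fixed shift, linearization, lower bounds, algebraic curves

**AMS subject classifications.** 65F15, 65H17, 15A22, 14H51.

## 1. Introduction

Large nonlinear eigenvalue problems (NEPs) $T(\lambda)v=0$ are often solved by iterations that factorize $T(\sigma)$ at one or a few fixed shifts $\sigma$. For linear problems the prototype is inverse iteration. If $\lambda$ is simple and every other eigenvalue is at distance at least $R>|\lambda-\sigma|$ from $\sigma$, its asymptotic convergence factor is at most $|\lambda-\sigma|/R$. The size, norms and nonnormality of the matrices play no role. We refer to a bound of this kind as a *gap guarantee*.

Szyld and Xue [14, Appendix] observed that the direct nonlinear analogue, $T(\sigma)y=T'(\mu)x$, generally fails to converge, and they traced the failure to a special property of linear problems. They recommend residual inverse iteration [12], whose convergence factor is $\mathcal O(|\lambda-\sigma|)$ with a constant depending on $T$. A formula for this factor is given in [9], and a bound for Hermitian problems with a Rayleigh functional in [2]. Jarlebring, Koskela and Mele [8, Corollary 4.2] bound it in terms of the distances to the other eigenvalues, but their bound also contains condition numbers and the analytic remainder of the resolvent. Kressner et al. [11] recently proved linear convergence of the nonlinear FEAST method [5] once the number of shifts exceeds a threshold that depends on $T$. None of these results is a gap guarantee for a whole class of NEPs. Polynomial and rational problems acquire one through linearization [6, 13], at the price of iterating on several vectors.

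This paper asks which nonlinearities permit a gap guarantee, and what it must cost. We fix functions $f_0=1,f_1=\mu,f_2,\dots,f_s$ and consider all problems $T=\sum f_iA_i$. We study stationary iterations that carry $m$ vectors from step to step and perform $L$ exact solves per step. The results are as follows.

- If some $f_i$ is transcendental, as for delay problems, no finite $m$ and $L$ give a gap guarantee, however wide the gap.
- If the $f_i$ parametrize an algebraic curve of degree $d$, a gap guarantee requires $m\ge d$, whatever the fixed value of $L$. With one shift it also requires $L\ge\ell$, the least order of a pole at the shift among the functions on the curve that have no other pole.
- For a sufficiently wide gap, an iteration with $m=d$ and $L=\ell$ converges from almost every start. With larger $L$, the same $d$ vectors suffice for any gap.

Thus, among these iterations, a single vector suffices only for linear problems, and the companion linearization of a matrix polynomial has optimal storage. The lower bounds allow coefficients chosen with full knowledge of the problem, and they hold for complex symmetric problems. They concern local convergence in the sense of Definition 2.1, which requires coefficients that are continuous at the solution. Subspace-accelerated methods do not meet this requirement.

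Three tools are borrowed. The test problems of Section 3.1 come from Higman's linearization trick [7]. The determinants $\det(I+\sum M_i\otimes A_i)$ and their relation to traces of words are familiar from the theory of free loci [10]. The divisor in Section 4.1 is the one that produces Ulrich line bundles on curves [3]. Standard facts on compact Riemann surfaces can be found in [4].

Section 2 defines the problem classes and the iterations. Section 3 proves the lower bounds, and Section 4 constructs an iteration that attains them. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

In this section, we describe the problems, attach two integers to each problem class, and define the iterations to be compared.

### 2.1. Problem description

Let $\Omega=\{\mu:|\mu|\le R\}$. Fix linearly independent functions $f_0=1$, $f_1=\mu$, $f_2,\dots,f_s$, analytic in a neighborhood of $\Omega$. After subtracting constants, we may assume that $f_i(0)=0$ for $i\ge1$. The *class* $\mathcal T$ consists of all

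$$T(\mu)=\sum_{i=0}^s f_i(\mu)A_i,\qquad A_i\in\mathbb C^{n\times n},\quad n\ge1. \tag{2.1}$$

In particular, $T(0)=A_0$. For $0<r<R$, let $\mathcal T_r$ be the set of $T\in\mathcal T$ whose only eigenvalue in $\Omega$ is an algebraically simple $\lambda$ with $0<|\lambda|\le r$. When there is only one shift, we place it at $0$.

We use the scalar problems
$$t_b(\mu)=1+\sum_{i=1}^s b_if_i(\mu)\quad(b\in\mathbb C^s),\qquad t_*(\mu)=1-\mu/\lambda,$$
and we write $\operatorname{spr}$ for the spectral radius.

### 2.2. The curve of a problem class

Call the class *algebraic* if every $f_i$ is an algebraic function of $\mu$. In that case $(f_1,\dots,f_s)$ maps $\Omega$ into an irreducible algebraic curve $\mathcal C\subset\mathbb C^s$. Let $\Gamma$ be the compact Riemann surface that normalizes its projective closure, and let $g$ be the genus of $\Gamma$. The map lifts to $\Gamma$, and the lift is injective because $f_1=\mu$. We therefore regard $\Omega$ as a subset of $\Gamma$ and the $f_i$ as meromorphic functions on $\Gamma$.

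For a divisor $E$, let $\mathcal L(E)$ be the space of meromorphic functions $e$ with $\operatorname{div}e+E\ge0$. Let $H$ be the least effective divisor such that all $f_i\in\mathcal L(H)$. Its support is disjoint from $\Omega$, and
$$d=\deg H$$
is the degree of $\mathcal C$. By Bertini's theorem, for generic $b$ the function $t_b$ has polar divisor $H$ and $d$ simple zeros, and these zeros avoid any finite set given in advance.

For a nonempty set $\Sigma\subset\Omega$, let $\ell(\Sigma)$ be the least degree of a nonconstant meromorphic function on $\Gamma$ whose poles all lie in $\Sigma$. Put $\ell=\ell(\{0\})$. Then $\ell\le g+1$, with equality unless $0$ is one of the finitely many Weierstrass points of $\Gamma$. Also, $\ell=1$ if and only if $g=0$.

If the class is not algebraic, we set $d=\ell(\Sigma)=\infty$.

### 2.3. Iteration schemes

A *scheme* with $m$ vectors and $L$ solves is a list $\gamma$ of shifts $\sigma_a$ and coefficients $\alpha_{aji},\beta_{jk}$. It maps $X=(y_1,\dots,y_m)\in\mathbb C^{mn}$ to $X^+=(x_1^+,\dots,x_m^+)$ by

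$$
\begin{aligned}
T(\sigma_a)\,y_{m+a}&=\sum_{j<m+a}\ \sum_{i=0}^s\alpha_{aji}A_iy_j, && a=1,\dots,L,\\
x_j^+&=\sum_{k=1}^{m+L}\beta_{jk}\,y_k, && j=1,\dots,m.
\end{aligned}\tag{2.2}
$$

We write $X^+=G_\gamma(T)X$, and we also refer to $G=G_\gamma$ as the scheme. Only the vectors passed to the next step count towards $m$. The matrix $G(T)$ does not change if $T$ is multiplied on the left by a constant nonsingular matrix. Up to a reordering, $G(T_1\oplus T_2)=G(T_1)\oplus G(T_2)$.

**Definition 2.1.** Let $(\lambda,v)$ be a simple eigenpair of $T$, and let $T(0)$ be nonsingular. A *stationary iteration* for $(\lambda,v)$ is a map
$$X^+=G_{\gamma(X,\xi)}(T)\,X,\qquad \xi^+=\Xi(X,\xi),$$
where $\xi$ is a finite list of scalars, that is defined near a fixed point $(X_*,\xi_*)$ and satisfies two conditions:

1. The functions $\gamma$ and $\Xi$ are continuous at $(X_*,\xi_*)$.
2. $X_*\ne0$, and its $m$ vectors lie in the smallest subspace that contains $v$ and is invariant under all $T(0)^{-1}A_i$.

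The iteration *converges with factor* $q$ if there is a constant $C$ such that, for all initial states near the fixed point, the iterates are defined and
$$\|X^{(k)}-X_*\|\le Cq^k\,\|(X^{(0)},\xi^{(0)})-(X_*,\xi_*)\|,\qquad k\ge0 .$$

Condition 2 holds, in particular, when the limit vectors are multiples of $v$. The functions $\gamma,\Xi$ and the constant $C$ may depend on $T$ in any way, and evaluating $\gamma$ and $\Xi$ is free. With a normalization $u^HX=1$ and the usual nondegeneracy conditions, the definition covers residual inverse iteration, fixed-shift single-vector Jacobi–Davidson, and nonlinear FEAST with one vector. It also covers their variants with relaxation or momentum.

The next lemma reduces convergence to a statement about spectra.

**Lemma 2.2.** *Let $T=t_*\oplus S$, where $S\in\mathcal T$ is nonsingular on $\Omega$ and $\lambda\in\Omega\setminus\{0\}$. Suppose that a stationary iteration for $\lambda$ converges with factor $q$, and let $G$ be its scheme at the fixed point. Then $1$ is an eigenvalue of $G(t_*)$, and $\operatorname{spr}G(S)\le q$.*

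*Proof.* The subspace in condition 2 is the first coordinate axis. Hence $X_*$ is an eigenvector of $G(t_*)$ for the eigenvalue $1$.

Start from $(X_*+\epsilon Y,\xi_*)$, with $Y$ supported in the block of $S$. The part of $X^{(k)}-X_*$ in that block is $\epsilon\, G^{(k-1)}(S)\cdots G^{(0)}(S)Y$, where $G^{(j)}$ is the scheme used in step $j$. For each fixed $j$, continuity gives $G^{(j)}(S)\to G(S)$ as $\epsilon\to0$. Dividing by $\epsilon$ yields $\|G(S)^kY\|\le Cq^k\|Y\|$ for all $k$ and $Y$. □

We also need a formula for the characteristic polynomial. Suppose that $A_0=I$, and put $N=m+L$. Write the equations $zy_j-x_j^+=0$, followed by the $L$ linear systems in (2.2), as one homogeneous system for $y_1,\dots,y_N$. Its matrix has the form $C_0(z)\otimes I+\sum_{i\ge1}C_i\otimes A_i$. The $N\times N$ matrices $C_0(z),C_1,\dots,C_s$ are determined by the scheme, $C_0$ is affine in $z$, and the first $m$ rows of $C_1,\dots,C_s$ vanish.

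The trailing block of this matrix is block lower triangular with diagonal blocks $T(\sigma_a)$, and its Schur complement is $zI-G(T)$. Therefore

$$\det\Big(C_0(z)\otimes I+\sum_{i=1}^sC_i\otimes A_i\Big)=\det\big(zI-G(T)\big)\prod_{a=1}^L\det T(\sigma_a). \tag{2.3}$$

## 3. Lower bounds

In this section, we show that a gap guarantee forces $m\ge d$ and $L\ge\ell(\Sigma)$. By Lemma 2.2, a successful scheme must damp every problem that has no eigenvalue in $\Omega$. We construct enough such problems to determine the form of its characteristic polynomial.

### 3.1. Problems without eigenvalues in $\Omega$

Let $\mathcal P_h$ be the space of polynomials $p=\sum_\omega p_\omega\omega$ in $s$ noncommuting letters, where $\omega$ runs over the words of lengths $1,\dots,h$. Put
$$\hat p(\mu)=p(f_1(\mu),\dots,f_s(\mu)),\qquad \|\hat p\|=\max_\Omega|\hat p|.$$

**Lemma 3.1.** *There are square matrices $B_1(p),\dots,B_s(p)$, of an order $n_h$ and depending affinely on $p\in\mathcal P_h$, such that*
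$$\det\Big(I+\sum_i M_i\otimes B_i(p)\Big)=\det\big(I-p(M)\big)\tag{3.1}$$
*for every tuple $M=(M_1,\dots,M_s)$ of square matrices of equal order.*

*Proof.* Index rows and columns by the words of length less than $h$, including the empty word $\emptyset$. Write $i\omega$ for the word $\omega$ preceded by the $i$th letter. Set $(B_i)_{\emptyset,\omega}=-p_{i\omega}$, set $(B_i)_{i\omega,\omega}=-1$ whenever $i\omega$ has length less than $h$, and let all other entries vanish.

The matrix in (3.1) is permutation similar to $I+\sum B_i\otimes M_i$. In the latter, the block indexed by the nonempty words is unit triangular. Its rows express the equations $\eta_{i\omega}=M_i\eta_\omega$, whose solution is $\eta_\omega=\omega(M)\eta_\emptyset$. The Schur complement of this block is thus $I-\sum p_{i\omega}M_i\,\omega(M)=I-p(M)$. □

Define $S_p=I+\sum_{i\ge1}f_iB_i(p)\in\mathcal T$. By (3.1), $\det S_p=1-\hat p$. Hence $S_p$ has no eigenvalue in $\Omega$ when $p$ belongs to the open set
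$$\mathcal U_h=\{p\in\mathcal P_h:\|\hat p\|<1\}.$$

The *test problems* are the countably many $S_p$ for which $h\ge1$, $p\in\mathcal U_h$, and the coefficients of $p$ have rational real and imaginary parts. For $h=1$, the $S_p$ are the scalar problems $t_b$ with $b=-p$. In particular, the constant $1$ is a test problem.

### 3.2. The spectrum of a scheme that damps all test problems

Since the coefficients may be tuned to the problem, we have to work with sequences of schemes.

**Theorem 3.2.** [Spectral formula] *Let $q>0$, and let $G_k$ be schemes with $m$ vectors, $L$ solves, and shifts in a compact set $\Sigma\subset\Omega$. Suppose that each test problem $S$ satisfies $\operatorname{spr}G_k(S)\le q$ for all sufficiently large $k$. Then the following hold along a subsequence.*

*(a) The shifts converge to $\sigma_1,\dots,\sigma_L\in\Sigma$, and $\det(zI-G_k(1))$ converges to a monic polynomial $c(z)$ of degree $m$ with no zeros in $|z|>q$.*

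*(b) For each $z$ with $|z|>q$ there are $\mu_1(z),\dots,\mu_L(z)\in\Omega$ such that*
$$\lim_{k\to\infty}\det\big(zI-G_k(T)\big)=c(z)^n\prod_{a=1}^L\frac{\det T(\mu_a(z))}{\det T(\sigma_a)}\tag{3.2}$$
*for every $T\in\mathcal T$ of order $n$ that is nonsingular at $0,\sigma_1,\dots,\sigma_L$.*

*(c) The function*
$$\chi(z,b)=c(z)\prod_{a=1}^L t_b(\mu_a(z))\tag{3.3}$$
*is a polynomial in $(z,b)$, equal to $z^m\prod_a t_b(\sigma_a)$ plus terms of lower degree in $z$.*

*Proof.* Let $C_0^{(k)}(z)$ and $C_i^{(k)}$ be the matrices in (2.3) for $G_k$. For $p\in\mathcal P_h$, put
$$\chi_{h,k}(z,p)=\det\Big(C^{(k)}_0(z)\otimes I+\sum_iC^{(k)}_i\otimes B_i(p)\Big).$$
This is a polynomial in $(z,p)$ whose degree is bounded independently of $k$.

*Step 1: passing to the limit.* At each rational $p\in\mathcal U_h$, the hypothesis and (2.3) show that the coefficients of $\chi_{h,k}(\cdot,p)$ are bounded in $k$. Finitely many such points determine a polynomial of the given degree, so all coefficients of $\chi_{h,k}$ are bounded. By a diagonal argument, we pass to a subsequence along which the shifts converge and $\chi_{h,k}\to\chi_h$ for every $h$.

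For $p\in\mathcal U_h$, the polynomial $\chi_h(\cdot,p)/\prod_a(1-\hat p(\sigma_a))$ is monic of degree $mn_h$ and depends continuously on $p$. Its zeros lie in $|z|\le q$ when $p$ is rational, and hence for all $p\in\mathcal U_h$. Thus
$$\chi_h(z,p)\ne0\qquad\text{if } |z|>q \text{ and } \|\hat p\|<1.\tag{3.4}$$
Taking $h=1$ and $p=0$ gives (a).

*Step 2: a spectral inclusion.* Fix $z$ with $|z|>q$. Since $\det C_0^{(k)}(z)\to c(z)\neq0$, we can define $M_i^{(k)}=C_0^{(k)}(z)^{-1}C_i^{(k)}$ for large $k$. For any $p\in\mathcal P_h$ and $t\in\mathbb C$, Lemma 3.1 gives
$$\det\big(I-t\,p(M^{(k)})\big)=\frac{\chi_{h,k}(z,tp)}{\det C_0^{(k)}(z)^{n_h}}\ \longrightarrow\ \frac{\chi_h(z,tp)}{c(z)^{n_h}} .$$
The $N$ eigenvalues of $p(M^{(k)})$ therefore converge as a multiset. By (3.4), the right-hand side is nonzero whenever $|t|\,\|\hat p\|<1$, so the limits of the eigenvalues have modulus at most $\|\hat p\|$. It follows that $\tau(p)=\lim_k\operatorname{tr}p(M^{(k)})$ defines a linear functional on $\bigcup_h\mathcal P_h$, with
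$$|\tau(p)|\le N\|\hat p\|.\tag{3.5}$$

*Step 3: identifying $\tau$.* Apply Step 2 to the first letter, for which $\hat p=\mu$. The matrix $M_1^{(k)}$ has rank at most $L$, so the limits of its eigenvalues consist of $m$ zeros and $L$ further points $\mu_1,\dots,\mu_L\in\Omega$. Consequently,
$$\tau(p)=\sum_{a=1}^L\hat p(\mu_a)\tag{3.6}$$
whenever $p$ involves only the first letter.

For general $p$, let $p_j$ be the $j$th Taylor polynomial of $\hat p$, regarded as a polynomial in the first letter. By (3.5), $|\tau(p)-\tau(p_j)|\le N\|\hat p-\hat p_j\|\to0$. Hence (3.6) holds for every $p$.

*Step 4: the determinant.* Let $T\in\mathcal T$ with $A_0=I$, and write $A=(A_1,\dots,A_s)$. For $j\ge1$, (3.6) gives
$$\operatorname{tr}\Big(\sum_iM_i^{(k)}\otimes A_i\Big)^j=\sum_{|\omega|=j}\operatorname{tr}\omega(M^{(k)})\operatorname{tr}\omega(A)\ \longrightarrow\ \sum_a\operatorname{tr}\big(T(\mu_a)-I\big)^j .$$
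By Newton's identities, $\det(I+\sum_i M_i^{(k)}\otimes A_i)\to\prod_a\det T(\mu_a)$. Thus the left-hand side of (2.3) tends to $c(z)^n\prod_a\det T(\mu_a)$.

This proves (3.2) when $A_0=I$. The general case follows because both sides are unchanged when $T$ is replaced by $A_0^{-1}T$. For $T=t_b$, the same limit shows that $\chi(z,b)=\chi_1(z,-b)$, and (c) follows from (2.3). □

Formula (3.2) says that, in the limit, a number $z$ with $|z|>q$ is an eigenvalue of the iteration matrix exactly when some $\mu_a(z)$ is an eigenvalue of $T$. Setting $b=(b_1,0,\dots,0)$ in (c) also shows that, as multisets,
$$\{\mu_1(z),\dots,\mu_L(z)\}\to\{\sigma_1,\dots,\sigma_L\}\qquad\text{as }z\to\infty.\tag{3.7}$$

### 3.3. The numbers of vectors and solves

We now show that the points $\mu_a(z)$ can move only if $m$ and $L$ are large enough.

**Lemma 3.3.** *If the multiset $\{\mu_a(z)\}$ in Theorem 3.2 is not constant on $|z|>q$, then the class is algebraic, $m\ge d$, and $L\ge\ell(\Sigma)$.*

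*Proof.* By (3.3) with $b=(b_1,0,\dots,0)$, the polynomial $\pi(z,w)=\prod_a(w-\mu_a(z))$ belongs to $\mathbb C(z)[w]$. Since it depends on $z$, it has a monic irreducible factor $F\notin\mathbb C[w]$, say of multiplicity $\nu$. Let $\Gamma'$ be the compact Riemann surface of $F(z,w)=0$. On $\Gamma'$, both $z$ and $w$ are nonconstant meromorphic functions, the degree of $z$ is $\deg_wF\le L$, and $w\in\Omega$ wherever $|z|>q$.

*The class is algebraic.* The Taylor coefficients of $\log(\chi/c)$ at $b=0$ are rational in $z$. Hence so are all the sums $\sum_af_i(\mu_a)\mu_a^j$ with $i\ge1$ and $j\ge0$. Let $Q$ be the product of the distinct monic irreducible factors of $\pi$. Then
$$V_i(z,w)=\sum_af_i(\mu_a)\,\frac{Q(z,w)-Q(z,\mu_a)}{w-\mu_a}$$
belongs to $\mathbb C(z)[w]$.

For all but finitely many $z$ with $|z|>q$, the roots of $Q(z,\cdot)$ are simple, and each root $w$ of $F(z,\cdot)$ occurs exactly $\nu$ times among the $\mu_a$. At such a root, $V_i=\nu f_i(w)\,\partial_wQ$. Thus $\tilde f_i=V_i/(\nu\,\partial_wQ)$ is a meromorphic function on $\Gamma'$ that equals $f_i(w)$ where $|z|>q$. Any two meromorphic functions on $\Gamma'$ are algebraically dependent, so $f_i$ is algebraic.

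By the identity theorem, $(\tilde f_1,\dots,\tilde f_s)$ takes its finite values in $\mathcal C$. It therefore lifts to a nonconstant holomorphic map $\Phi:\Gamma'\to\Gamma$. The normalization is injective outside a finite set, so $\Phi=w\in\Omega$ wherever $|z|>q$. By (3.7), $\Phi$ sends every pole of $z$ to one of the $\sigma_a$.

*The number of solves.* Choose a number $z_0$ that is not a value of $z$ on the finite set $\Phi^{-1}\{\sigma_1,\dots,\sigma_L\}$. The norm
$$\varphi(P)=\prod_{\Phi(P')=P}\big(z(P')-z_0\big),$$
taken with multiplicities, is meromorphic on $\Gamma$. Its divisor is the image under $\Phi$ of the divisor of $z-z_0$. By the choice of $z_0$, no zero cancels a pole. So $\varphi$ is nonconstant, its poles lie in $\Sigma$, and its degree equals that of $z$. Hence $\ell(\Sigma)\le L$.

*The number of vectors.* Now take the norm with respect to $z$:
$$W(\zeta,b)=\prod_{z(P')=\zeta}t_b(\Phi(P'))\ \in\ \mathbb C(\zeta)[b],\qquad W(\zeta,0)=1.$$
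For all but finitely many $\zeta$ with $|\zeta|>q$, this is a product of some of the factors in (3.3). For these $\zeta$, the quotient $\chi/W$ is a polynomial in $b$ of degree at most $L$. Its Taylor coefficients at $b=0$ are rational in $\zeta$. Therefore $\chi=WW_1$ with $W_1\in\mathbb C(\zeta)[b]$.

Let $Z$ be the finite set consisting of $\infty$, the poles of the coefficients of $W_1$, and the values of $z$ on $\Phi^{-1}(\operatorname{supp}H)$. Choose a generic $b$, so that $\chi(\cdot,b)\not\equiv0$ and $t_b$ has $d$ zeros, none of them in $\Phi(z^{-1}(Z))$.

Since $\Phi$ is onto, $t_b\circ\Phi$ has at least $d$ zeros on $\Gamma'\setminus z^{-1}(Z)$, and it has no poles there. Hence $W(\cdot,b)$ has at least $d$ zeros outside $Z$, counted with multiplicity. So does $\chi(\cdot,b)$, which is a nonzero polynomial of degree at most $m$. Thus $m\ge d$. □

The main lower bound follows.

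**Theorem 3.4.** [Lower bounds for stationary iterations] *Let $\Sigma\subset\Omega$ be nonempty and compact, let $\lambda\in\Omega\setminus(\Sigma\cup\{0\})$, and let $0<q<1$. Suppose that $m<d$ or $L<\ell(\Sigma)$. Then there is a complex symmetric $T\in\mathcal T$ with the following properties:*

1. *The eigenvalue $\lambda$ is algebraically simple and is the only eigenvalue of $T$ in $\Omega$.*
2. *No stationary iteration for $\lambda$ with $m$ vectors, $L$ solves, and shifts in $\Sigma$ converges with factor $q$.*

*Proof.* Enumerate the test problems as $S_1,S_2,\dots$, and put
$$T_k=t_*\oplus\bigoplus_{j=1}^k\begin{bmatrix}0&S_j^T\\S_j&0\end{bmatrix}.$$
Each $T_k$ is complex symmetric and has the first property. A row permutation, which affects neither the schemes nor Definition 2.1, turns it into $t_*\oplus S_1\oplus S_1^T\oplus\dots\oplus S_k\oplus S_k^T$.

Suppose that no $T_k$ has the second property. Lemma 2.2 then provides schemes $G_k$ such that $1$ is an eigenvalue of $G_k(t_*)$ and $\operatorname{spr}G_k(S_j)\le q$ for $j\le k$. Apply Theorem 3.2. With $T=t_*$ and $z=1$, formula (3.2) shows that $\lambda$ is one of the $\mu_a(1)$.

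Since $\lambda\notin\Sigma$, (3.7) shows that the multiset $\{\mu_a(z)\}$ is not constant. Lemma 3.3 gives $m\ge d$ and $L\ge\ell(\Sigma)$, a contradiction. □

When the scheme is not tuned to the problem, more can be said.

**Corollary 3.5.** *Let $\Sigma,\lambda,m,L$ be as in Theorem 3.4. Let $G$ be a scheme with $m$ vectors, $L$ solves, and shifts in $\Sigma$, such that $1$ is an eigenvalue of $G(t_*)$ but not of $G(1)$. Then $\operatorname{spr}G(S)$ is unbounded as $S$ ranges over the test problems.*

*Proof.* If it were bounded by some $q$, Theorem 3.2 would apply to the constant sequence $G_k=G$. By Lemma 3.3 and (3.7), we would have $\{\mu_a(z)\}=\{\sigma_a\}$ for all $|z|>q$. Then (3.2) would give $\det(zI-G(t_*))=\det(zI-G(1))$, contrary to the hypothesis. □

## 4. An optimal iteration for algebraic classes

In this section, we assume that the class is algebraic and construct an iteration that attains both lower bounds with the single shift $0$.

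### 4.1. The algorithm

Let $K$ be a canonical divisor of $\Gamma$, and pick $P_0\notin\Omega$. By the Riemann–Roch theorem, $\dim\mathcal L(K+P_0)=g$. Choose $P_1,\dots,P_g\notin\Omega$ successively, so that subtracting each of them lowers this dimension by one. Then $D=P_1+\dots+P_g-P_0$ has degree $g-1$, and $\mathcal L(K-D)=0$. The Riemann–Roch theorem now gives
$$\dim\mathcal L(D+E)=\deg E\qquad\text{for every divisor }E\ge0.\tag{4.1}$$
In particular, $\mathcal L(D)=0$.

Let $\varphi$ be a meromorphic function on $\Gamma$ whose only pole is at $0\in\Omega$, of order $L\ge1$. Let $e_1,\dots,e_d$ be a basis of $\mathcal L(D+H)$. The space $\mathcal L(D+L[0])$ has dimension $L$, and its elements are determined by their principal parts at $0$, because $\mathcal L(D)=0$. It therefore has a basis $\psi_1,\dots,\psi_L$ with $\psi_a=\mu^{-a}+\mathcal O(1)$ at $0$.

Together, the $e_j$ and the $\psi_a$ form a basis of $\mathcal L(D+H+L[0])$. This space contains every $\varphi e_j$ and every $f_i\psi_a$, so we can write

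$$\varphi e_j=\sum_{k=1}^d\beta_{jk}e_k+\sum_{a=1}^L\beta'_{ja}\psi_a,\qquad f_i\psi_a=\sum_{k=1}^d\alpha_{aki}e_k+\sum_{j=0}^{a-1}\frac{f_i^{(j)}(0)}{j!}\,\psi_{a-j}.\tag{4.2}$$

These coefficients do not depend on the matrices $A_i$.

**Algorithm 4.1. Inverse iteration on the curve**

Start with $X=(x_1,\dots,x_d)$, and factorize $T(0)$.

Repeat until convergence

1. For $a=1,\dots,L$, solve
$$T(0)y_a=-\sum_{i=0}^s\sum_{k=1}^d\alpha_{aki}A_ix_k-\sum_{j=1}^{a-1}\frac{T^{(j)}(0)}{j!}\,y_{a-j}.$$
2. For $j=1,\dots,d$, set $x_j^+=\sum_k\beta_{jk}x_k+\sum_a\beta'_{ja}y_a$.
3. Normalize $(x_1^+,\dots,x_d^+)$ to obtain the new $X$.

End Repeat

Steps 1 and 2 form a scheme $G$ with $d$ vectors and $L$ solves. Suppose that $T(P)v=0$ at a point $P\ne0$ of $\Gamma$ outside the supports of $D$ and $H$, and let $x_k=e_k(P)v$. By the second identity in (4.2), the equations $\psi_a(P)T(P)v=0$ say that Step 1 returns $y_a=\psi_a(P)v$. The first identity then gives

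$$G(T)\,\big(e_j(P)v\big)_{j=1}^d=\varphi(P)\,\big(e_j(P)v\big)_{j=1}^d.\tag{4.3}$$

### 4.2. Convergence

If $T(0)$ is nonsingular, then $Z_T=\operatorname{div}(\det T)+nH$ is an effective divisor of degree $nd$ that does not contain $0$. Its part in $\Omega$ lists the eigenvalues of $T$ there, with their algebraic multiplicities. The next result shows that $Z_T$ accounts for the entire spectrum of $G(T)$.

**Theorem 4.2.** [Spectral mapping] *If $T\in\mathcal T$ and $T(0)$ is nonsingular, then the eigenvalues of $G(T)$ are the numbers $\varphi(P)$, $P\in Z_T$, counted with multiplicity.*

*Proof.* We may assume that $A_0=I$. It suffices to prove that
$$\operatorname{tr}G(T)^k=\sum_{P\in Z_T}\varphi(P)^k,\qquad k\ge1.\tag{4.4}$$
The left-hand side is a polynomial in the entries of $A_1,\dots,A_s$. With $\Delta=\det T$, the residue theorem shows that the right-hand side equals
$$n\sum_{P\in H}\varphi(P)^k-\operatorname{Res}_{\mu=0}\big(\varphi^k\Delta'/\Delta\big).$$
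This is also a polynomial in those entries, because $\Delta(0)=1$. So it is enough to prove (4.4) on a nonempty open set of coefficients.

Let $T$ be diagonal with generic entries $t_b$. Then each entry has polar divisor $H$, and $Z_T$ consists of $nd$ distinct points outside the supports of $D$ and $H$. If $e\in\mathcal L(D+H)$ vanishes at all $d$ zeros of one entry $t_b$, then $e/t_b\in\mathcal L(D)=0$. The $d$ vectors $(e_j(P))_j$ belonging to these zeros are therefore linearly independent. Hence (4.3) supplies $nd$ independent eigenvectors of $G(T)$.

The simple zeros of $\det T$ and the corresponding null vectors vary continuously with $T$. The independence therefore persists in a neighborhood, where (4.4) follows from (4.3). □

The convergence of Algorithm 4.1 is thus governed by a condition on one scalar function.

**Theorem 4.3.** [Convergence of Algorithm 4.1] *Let $0<q<1$ and $0<r<R$, and suppose that*
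$$\sup_{\Gamma\setminus\Omega}|\varphi|<q\inf_{0<|\mu|\le r}|\varphi(\mu)|.\tag{4.5}$$
*Let $T\in\mathcal T_r$ have the eigenpair $(\lambda,v)$ with $\lambda\in\Omega$, and put $X_*=(e_j(\lambda)v)_j$. Then $X_*\neq0$, and $\angle(X^{(k)},X_*)=\mathcal O(q^k)$ for every start outside a hyperplane. With a normalization $u^HX=1$, where $u^HX_*=1$, Algorithm 4.1 is a stationary iteration that converges with factor $q$.*

*For each $q$, condition (4.5) can be met with $L=\ell$ if $r$ is sufficiently small. It can be met for every $r<R$ with some finite $L$.*

*Proof.* The divisor $E=\operatorname{div}(\mu-\lambda)+H-[\lambda]$ is effective, has degree $d-1$, and is linearly equivalent to $H-[\lambda]$. By (4.1), $\dim\mathcal L(D+H-[\lambda])=d-1$. Hence some $e_j(\lambda)$ is nonzero, and $X_*\neq0$.

By (4.3), (4.5) and Theorem 4.2, $\varphi(\lambda)$ is a simple eigenvalue of $G(T)$ with eigenvector $X_*$, and all other eigenvalues have modulus less than $q|\varphi(\lambda)|$. Both convergence statements are now standard properties of the power method.

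If $\varphi$ has a pole of order $\ell$ at $0$ and no other pole, it is bounded outside $\Omega$ and tends to infinity at $0$. So (4.5) holds for small $r$.

Finally, let $r<\varrho<R$, and cover $\Gamma$ by $U_0=\{|\mu|<R\}$ and $U_1=\Gamma\setminus\{|\mu|\le\varrho\}$, where both discs are taken in $\Omega$. Write $\operatorname{Hol}(U)$ for the Fréchet space of holomorphic functions on $U$. The first cohomology of the divisor $2g[0]$ vanishes, since its degree exceeds $2g-2$. Hence the continuous linear map
$$\operatorname{Hol}(U_1)\times\operatorname{Hol}(U_0)\to\operatorname{Hol}(U_0\cap U_1),\qquad(\varphi,\eta)\mapsto\varphi-\mu^{-2g}\eta,$$
is onto.

The functions $(\varrho/\mu)^k$ tend to zero in $\operatorname{Hol}(U_0\cap U_1)$. By the open mapping theorem, they have preimages $(\varphi_k,\eta_k)\to0$. The formula
$$\varphi_k=(\varrho/\mu)^k+\mu^{-2g}\eta_k$$
extends $\varphi_k$ to a meromorphic function on $\Gamma$ whose only pole, for $k>2g$, is $0$. These functions tend to zero uniformly on the compact set $\Gamma\setminus U_0$. For $0<|\mu|\le r$ and large $k$,
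$$|\varphi_k(\mu)|\ge(\varrho/r)^k-r^{-2g}\max_{|\mu|\le r}|\eta_k|\longrightarrow\infty .$$
Hence $\varphi_k$ satisfies (4.5) for large $k$. □

Combining the two halves of the analysis gives the characterization.

**Theorem 4.4.** [Existence of a gap guarantee] *Let $\mathcal T$ be any class (2.1), let $0<q<1$, and let $m,L\ge1$. The following are equivalent.*

1. *There is an $r\in(0,R)$ such that, for every $T\in\mathcal T_r$, some stationary iteration with $m$ vectors and $L$ solves with $T(0)$ converges with factor $q$ for the eigenvalue in $\Omega$.*
2. *The class is algebraic, $m\ge d$, and $L\ge\ell$.*

*Proof.* If statement 2 fails, then for any $r$ we apply Theorem 3.4 with $\Sigma=\{0\}$ and $\lambda=r$, and statement 1 fails. If statement 2 holds, we apply Theorem 4.3 and set any surplus vectors and right-hand sides to zero. □

**Remark 4.5.** The restrictions in the lower bounds cannot simply be dropped.

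- If $L$ may depend on $T$, one vector is enough, as the analysis of nonlinear FEAST in [11] shows under its extraction hypothesis.
- If the shifts may approach $\lambda$, Rayleigh quotient iteration converges superlinearly with one vector [14].
- If the coefficients may vary freely from step to step, the problems $t_*\oplus S$ with $S(0)=I$ are solved in finitely many steps $x^+=(T(\lambda)-\theta I)x$, where $\theta$ runs through the eigenvalues of $S(\lambda)$ with multiplicity.

The proof of Theorem 3.4 uses compactness, and it gives no bound on the order or the norms of the matrices in the hard problem.

## 5. Examples

In this section, we illustrate the obstruction, list the optimal counts for several classes, and write out Algorithm 4.1 on a curve of genus one.

**A quadratic problem with one eigenvalue.** The symmetric problem
$$T(\mu)=(1-\mu/\lambda)\oplus S(\mu),\qquad S(\mu)=\begin{bmatrix}1&\kappa\mu\\ \kappa\mu&1+\kappa^2\mu^2\end{bmatrix},$$
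has no finite eigenvalue other than $\lambda$, since $\det S=1$. To first order, residual inverse iteration with shift $0$ multiplies the error in the second block by $I-S(\lambda)$. This matrix has determinant $-\kappa^2\lambda^2$, so the eigenvector is unstable when $|\kappa\lambda|>1$. By Theorem 3.4, no other stationary single-vector iteration with a bounded number of fixed-shift solves has a gap guarantee for quadratic problems either.

**Standard classes.** Table 5.1 gives the minima of Theorem 4.4. Poles and branch points are assumed to lie outside $\Omega$, and the names refer to problems of the NLEVP collection [1] used in [14].

| functions besides $1$ and $\mu$ | example | genus | vectors | solves |
|---|---|---|---|---|
| none | linear pencils | 0 | 1 | 1 |
| $\mu^2,\dots,\mu^d$ | *butterfly* ($d=4$) | 0 | $d$ | 1 |
| $\mu/(\mu-a)$ | *loaded_string* | 0 | 2 | 1 |
| $\sqrt{\mu-a_j}$, $j=1,2$ | *gun* | 0 | 4 | 1 |
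| $\sqrt{\mu-a_j}$, $j=1,2,3$ | | 1 | 8 | 2 |
| $e^{-\mu}$ | delay problems | – | $\infty$ | $\infty$ |

*Table 5.1. Least numbers of vectors and solves for a stationary iteration with one shift and a gap guarantee.*

For $k$ square roots with distinct $a_j$, the function $\mu$ has degree $2^k$ on $\Gamma$, and $H$ is its polar divisor. The covering has ramification index two over the $a_j$ and over $\infty$. Hence $d=2^k$, and the Riemann–Hurwitz formula gives $g=1+2^{k-2}(k-3)$. The counts refer to whole classes; an individual problem with coefficients of low rank may need less storage.

**A curve of genus one.** Let $R<1$ and $T=A_0+\mu A_1+\eta A_2$, where $\eta=\sqrt{1+\mu^3}-1$. The curve is $\eta^2+2\eta=\mu^3$, so $d=3$ and $\ell=2$. Take
$$D=[(0,-2)]-[\infty],\qquad(e_1,e_2,e_3)=(1,\ \mu,\ \eta/\mu),\qquad\varphi=\mu/\eta,\qquad(\psi_1,\psi_2)=(1/\mu,\ \varphi/2).$$
Using $\mu^2/\eta=e_3+2\psi_1$, Steps 1 and 2 of Algorithm 4.1 become
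$$x_2^+=x_3-2A_0^{-1}(A_1x_1+A_2x_3),\qquad x_1^+=-A_0^{-1}(A_1x_2^++A_2x_2),\qquad x_3^+=x_1 .$$
On $\mathcal T_r$ the asymptotic convergence factor is $\mathcal O(r^2)$, with a constant that depends only on $R$. By Theorem 4.4, neither the three vectors nor the two solves can be reduced.

## 6. Conclusions

For classes of NEPs that contain the linear pencils and have unrestricted coefficient matrices, we determined when a stationary fixed-shift iteration can have a convergence factor controlled by the eigenvalue gap alone. With bounded storage and a bounded number of solves per step, this is possible exactly for algebraic nonlinearities. The degree of the associated curve is the least number of vectors. For one shift and a sufficiently wide gap, the least pole order at the shift is the least number of solves.

Within this family of methods, the failure of fixed-shift inverse iteration observed in [14] therefore has no single-vector remedy that restores the gap guarantee. We have not settled whether similar bounds hold for restarted subspace methods, whose coefficients are discontinuous at the solution.
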